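\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{con}[thm]{Construction}
\newtheorem{dis}[thm]{Discussion}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\fhw}{\operatorname{fhw}}
\newcommand{\wid}{\operatorname{wd}}
\newcommand{\var}{\operatorname{var}}

\title{A Cube-Root Law for Universal Quantification in Query Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
  Query plans are measured here by their largest intermediate table, on
  databases of size $N$ without integrity constraints. If the core of a
  conjunctive query has fractional hypertree width $w$, its best
  select-project-join-union plan is known to cost $\Theta(N^w)$. We show that
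  universal quantification can reduce the exponent by a factor arbitrarily
  close to $3$, and never by more. Every relational program for the query
  costs $\Omega(N^{w/3})$; such programs may use multiway joins, negation,
  primitive division and loops, but not order or counting. Conversely, for
  each $k$ there is a query with $w\geq 3k$ and a relational algebra plan of
  cost $O(N^{k+4})$. That plan uses the right adjoints to substitution of a
  double-categorical database schema to undo joins. We also show that every
  first-order query stable under duplicating data has an asymptotically optimal
  plan, whose cost is a rational power of $N$.
\end{abstract}

\maketitle

\section{Introduction}

A double olog is a database schema whose own double-categorical structure
performs queries \cite{LP25}. Lambert \cite{Lam26} adds to this structure right
adjoints to substitution, or \emph{dependent products}. From them he obtains
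relational division, modal necessity and, given coproducts, negation. He also
reads Frobenius reciprocity and the Beck-Chevalley condition as optimization
rules, since they shrink intermediate tables. In that account the two adjoints
have separate jobs. The left adjoint supplies the optimizations and the right
adjoint supplies new queries. The present paper asks whether the right adjoint
can also make the \emph{old} queries cheaper, and by how much.

The old queries are the conjunctive ones, and for plans using only the left
adjoint their cost is settled. Building on the size bounds of
\cite{GM14,AGM13}, Chen and Schneider \cite{CS24} determine the optimal
select-project-join-union plans. In the absence of keys, the optimal cost for a
conjunctive query $q$ is $\Theta(N^{\fhw(q)})$, where $\fhw(q)$ is the
fractional hypertree width of the core of $q$. Less is known about plans with
negation. Leinders and Van den Bussche \cite{LV07} show that a relational
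algebra expression has either linear or at least quadratic cost. Bova and Chen
\cite{BC19} show that negation never reduces the \emph{number of variables}
needed to express an existential positive query. One might expect the same of
table sizes.

The answer is different. Writing $e(q)$ for the exponent of the best plan of
any kind, we prove
\[
  \sup_q\ \frac{\fhw(q)}{e(q)} = 3,
\]
where $q$ ranges over conjunctive queries. Thus universal quantification can
take nearly the cube root of the cost of a query in which no universal
quantifier appears, and it can do no better. The gain comes from a rule that
removes an atom from a partly computed join, to be joined again later. The rule
uses only the adjoint laws of the quantifiers and of implication, so it is
valid in the schema itself. The limit is an unconditional lower bound, and it
covers all programs computing the query, whether or not they can be reached by
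rewriting.

Several of our tools have antecedents. That a conjunctive query may need a
universal quantifier when rewritten over given views was found by Nash,
Segoufin and Vianu \cite{NSV10} and by Afrati \cite{Afr11}. Our \emph{zigzags}
are a form of the crusades of Bienstock and Seymour \cite{BS91}. Adler
\cite{Adl04} discovered that non-monotone search of a hypergraph can be cheaper
than monotone search, and bounds of three times the non-monotone cost plus a
constant appear in \cite{AGG07,GM14}. The lower bound on programs combines the
parity construction of Cai, F\"urer and Immerman \cite{CFI92}, analyzed through
a robber's strategy as in \cite{DR07}, with a weighted form of the duplication
argument of \cite{LV07}.

The main results are the following. In all of them schemas have no integrity
constraints, and plans and programs have no constants, order or counting.
\begin{enumerate}
  \item Every duplication-stable first-order query has an asymptotically
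    optimal plan, and its exponent is rational (Theorem~\ref{thm:optimal}).
  \item The atoms of a Boolean conjunctive query may be joined and unjoined in
    any order (Theorem~\ref{thm:zigzag}).
  \item Every program for a conjunctive query $q$ costs
    $\Omega(N^{\fhw(q)/3})$ (Theorem~\ref{thm:lower}).
  \item The constant $3$ is optimal, already for plans made of binary joins,
    projections and differences (Theorem~\ref{thm:tight}).
  \item For conjunctive queries, universal quantification gains nothing at
    exponents below $2$ (Theorem~\ref{thm:lower}). It can turn cubic cost into
    quadratic cost (Example~\ref{exa:heptagon}).
  \item A class of conjunctive queries has programs of bounded exponent exactly
    when its cores have bounded fractional hypertree width
    (Corollary~\ref{cor:classes}).
\end{enumerate}
Queries are written in first-order notation, and no double category theory is
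needed to check the proofs. Constants hidden by asymptotic notation depend on
the query and the plan. We write $[n]$ for $\{1,\dots,n\}$.

\tableofcontents

\part{Plans \& Their Cost}

This part fixes the cost model and reduces the cost of a plan to a covering
number. It then treats existential and universal plans in turn, ending with a
small query on which they differ.

\section{Plans \& Programs}

A schema consists of finitely many sorts and finitely many relation symbols of
positive arity. In olog terms these are generating types and generating
proarrows between their products. Instances are finite. The \emph{size}
$\|A\|$ of an instance is its number of elements plus its number of rows.

\begin{defi}
  A \textbf{step} defines a table $T$ from existing tables in one of three
  ways.
  \begin{enumerate}
    \item \emph{Selection}: $T(\bar x):=\theta(\bar x)$, where $\theta$ is a
      quantifier-free formula in existing tables and equality.
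    \item \emph{Projection}: $T(\bar x):=\exists\bar y\,M(\bar x,\bar y)$.
    \item \emph{Division}:
      \[
        T(\bar x):=\exists\bar y\,M(\bar x,\bar y)\ \wedge\
        \forall\bar y\,\Big(\bigwedge_{l} F_l(\bar x_l,\bar y_l)
        \to M(\bar x,\bar y)\Big),
      \]
      where $M$ and the $F_l$ are existing tables, the lists $\bar y_l$
      partition $\bar y$, and each $\bar x_l$ is a sublist of $\bar x$.
  \end{enumerate}
  A \textbf{plan} is a finite sequence of steps, the last of which defines the
  output. A \textbf{program} is a finite flowchart that halts on every
  instance. Each of its instructions either overwrites an auxiliary table,
  initially empty, by a step, or branches on a nullary table. One auxiliary
  table is the output. Plans are in particular programs.

  The \textbf{cost} of a run on $A$ is the maximum of $\|A\|$ and the sizes of
  the tables it produces. The cost of a program at $N$ is the largest cost of a
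  run on an instance of size at most $N$.
\end{defi}

\begin{rem}
  The model is generous, which strengthens the lower bounds. One selection can
  perform a multiway join, a union or a difference, and only its result is
  charged. Division allows the same for the dependent products of
  \cite[\S 6]{Lam26}. If $F_1$ and $F_2$ are the graphs of $f$ and $g$, then
  $\prod_{f,g}(m)$ holds at $(x,y)$ when
  $\forall a\,\forall b\,(F_1(x,a)\wedge F_2(y,b)\to M(x,y,a,b))$, where $M$ is
  $m$ with the columns $f(a)$ and $g(b)$ appended. Apart from a test for empty
  fibers this is one division step. The product of the fibers is never stored.
\end{rem}

An \emph{edge} of an instance $A$ is a singleton or the set of entries of a
row. A \emph{cover} of a set $S$ of elements is a nonnegative weighting of the
edges such that the edges containing any one element of $S$ weigh at least $1$
in total. The least total weight of a cover is denoted by $\rho_A(S)$. For a
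tuple we take its set of entries. By linear programming duality,
\begin{equation}\label{eq:dual}
  \rho_A(S)=\max\Big\{\sum_{a\in S}y(a)\ \Big|\ y\geq 0,\
  \sum_{a\in e}y(a)\leq 1\text{ for every edge }e\Big\}.
\end{equation}
Covers push forward along homomorphisms, so
$\rho_B(hS)\leq\rho_A(S)$ for any $h\colon A\to B$.

We use the \emph{AGM bound} \cite{GM14,AGM13}. It says that a join of tables
with at most $N$ rows each has at most $N^w$ rows, provided its variables have
a cover of weight $w$ by the variable sets of the tables.

\section{Duplication \& Optimal Plans}

A program with negation may behave quite differently on different instances.
To bound its cost from below we need large instances on which its behavior is
known in advance.

\begin{con}[Duplication]
  Let $\mu$ assign a positive integer to each element of $A$. The instance
  $A[\mu]$ has elements $(a,i)$ with $i\in[\mu(a)]$. A tuple
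  $((a_1,i_1),\dots,(a_d,i_d))$ is a row of $R$ when $(a_1,\dots,a_d)$ is a row
  of $R$ in $A$ and $i_j=i_l$ whenever $a_j=a_l$. Let $p\colon A[\mu]\to A$ be
  the projection. Write $A[m]$ when $\mu$ is constant at $m$.

  Two tuples, from possibly different duplications of $A$, are \emph{similar}
  if they have the same image under $p$ and the same pattern of equalities
  between their entries.
\end{con}

For each program $P$ fix a number $m$ bounding the arities of the schema and
the number of variables in any step. The \textbf{width} $\wid(P)$ is the
maximum of $1$ and the numbers $\rho_A(p\bar a)$. Here $A$ ranges over all
instances, and $\bar a$ ranges over all rows of all tables in the run of $P$ on
$A[m]$. The maximum exists because each such number is the covering number of a
hypergraph on at most $m$ vertices.

\begin{lem}\label{lem:width}
  Every program $P$ costs $\Omega(N^{\wid(P)})$.
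\end{lem}
\begin{proof}
  Fix $A$ and consider the instances $A[\mu]$ with $\mu\geq m$. We claim that
  the runs on them execute the same instructions, and that at each moment
  similar tuples belong to the same tables. This is true of the input tables by
  construction. If two tuples are similar, any extension of one to length at
  most $m$ is similar to an extension of the other, because $\mu\geq m$. So
  each kind of step preserves the property. Applied to the empty tuple, the
  property shows that branches agree. This proves the claim.

  The lemma is clear if $\wid(P)=1$. Otherwise choose $A$ and $\bar a$
  attaining the width, and choose $y$ attaining \eqref{eq:dual} for $p\bar a$.
  Put $\mu(a)=m\lceil n^{y(a)}\rceil$. Each element or row of $A$ gives $O(n)$
  elements or rows of $A[\mu]$, so $\|A[\mu]\|=O(n)$. At least $n^{\wid(P)}$
  tuples of $A[\mu]$ are similar to $\bar a$, and by the claim they all lie in
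  one table.
\end{proof}

\begin{defi}
  A query $q$ is \textbf{duplication-stable} if, for every $A$ and $m$,
  \[
    (a_1,\dots,a_n)\in q(A)\quad\text{if and only if}\quad
    ((a_1,1),\dots,(a_n,1))\in q(A[m]).
  \]
\end{defi}

\begin{exa}
  Unions of conjunctive queries are stable, since $A$ is a retract of $A[m]$.
  Modal queries, and so the description logic concepts of
  \cite[\S 14]{Lam26}, are stable, since $p$ is a bisimulation. Suppose that no
  relation symbol has two columns of the same sort. Then $p$ is onto and both
  preserves and reflects rows, so \emph{every} first-order query without
  equality is stable. This includes relational division on such schemas.
\end{exa}

\begin{thm}\label{thm:optimal}
  For every duplication-stable first-order query $q$ there is a rational number
  $e(q)$ such that some plan for $q$ costs $O(N^{e(q)})$ and every plan for $q$
  costs $\Omega(N^{e(q)})$.
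\end{thm}
\begin{proof}
  Let $d$ bound the arities of the schema. A set with $\rho_A(S)\leq w$ has at
  most $dw$ elements. So the widths of plans are rational, and only finitely
  many of them lie below any bound. Every first-order query has a plan, so we
  may choose a plan $P$ for $q$ of least width $w$. By Lemma~\ref{lem:width} it
  remains to find a plan of cost $O(N^w)$.

  We simulate on $A$ the run of $P$ on $A[m]$. For each table $T$ and each list
  $\bar\imath$ of indices in $[m]$, let $T_{\bar\imath}$ consist of the tuples
  $\bar a$ of $A$ such that $(\bar a,\bar\imath)$ is a row of $T$ on $A[m]$.
  These tables can be computed by steps.
  \begin{itemize}
    \item For an input table $R$, select the rows having $x_j\neq x_l$ whenever
      $i_j\neq i_l$ and the two columns have the same sort.
    \item For a selection, index each atom of $\theta$. Replace by
      \emph{false} each equality between variables with different indices.
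    \item For a projection, take
      $T_{\bar\imath}=\bigvee_{\bar\jmath}\exists\bar y\,
      M_{\bar\imath\bar\jmath}$.
    \item For a division, let $D_{\bar\imath\bar\jmath}$ be the division of
      $M_{\bar\imath\bar\jmath}$ by the tables
      $(F_l)_{\bar\imath_l\bar\jmath_l}$, and take
      \[
        T_{\bar\imath}=
        \Big(\bigvee_{\bar\jmath}\exists\bar y\,M_{\bar\imath\bar\jmath}\Big)
        \wedge\bigwedge_{\bar\jmath}\Big(D_{\bar\imath\bar\jmath}\vee
        \bigvee_l\neg\exists\bar y_l\,(F_l)_{\bar\imath_l\bar\jmath_l}\Big).
      \]
  \end{itemize}
  In the last two cases the projections and divisions are stored first, and the
  Boolean combination is then a single selection. By stability, the output
  table with all indices equal to $1$ is $q(A)$.

  Every row stored by the new plan is a subtuple of a row of some
  $T_{\bar\imath}$, and so satisfies $\rho_A\leq w$. We count the tuples
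  $\bar a$ of a fixed length $n$ with this property. Classify them by the
  family $\mathcal H$ of those $I\subseteq[n]$ for which $\{a_i\mid i\in I\}$
  lies in an edge of $A$. There are boundedly many classes, and in each of them
  $\mathcal H$ covers $[n]$ with weight at most $w$. For each $I$, only $O(N)$
  tuples indexed by $I$ lie in an edge. The AGM bound now gives $O(N^w)$ tuples
  in each class.
\end{proof}

\begin{rem}
  Stability cannot simply be omitted. Let a binary relation code subsets of a
  sort $U$ by elements of a second sort. A four-variable sentence with equality
  says that the empty set is coded and that adding one element to a coded set
  gives a coded set. This forces $|U|\leq\log_2N$. Consider the query returning
  $Z^4\times U$, for a third sort $Z$, when the sentence holds, and nothing
  otherwise. Its optimal cost is $\Theta(N^4\log N)$.
\end{rem}

\section{Existential Plans}

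A \emph{conjunctive query} $q$ is an existentially quantified nonempty
conjunction of relational atoms, with each variable occurring in an atom. Let
$X$ be its set of free variables. It is \emph{Boolean} if $X$ is empty. The
atoms form an instance $Q$ on the set $V$ of variables. By \cite{CM77} we may
replace $q$ by an equivalent query that is a \emph{core}, meaning that every
endomorphism of $Q$ fixing $X$ pointwise is an automorphism. We always do so. A
query whose atoms have distinct relation symbols is already a core.

Write $\rho$ for $\rho_Q$. Let $\Gamma$ be the graph on $V$ joining two
variables when they share an atom. A \emph{tree decomposition} of an instance
assigns a set of elements, called a \emph{bag}, to each node of a finite tree.
Each edge of the instance must lie in a bag, and the nodes whose bags contain a
given element must form a subtree. The number $\fhw(q)$ is the least $w$ such
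that $Q$ has a tree decomposition with $X$ in a bag and $\rho(S)\leq w$ for
every bag $S$.

For $S\subseteq V$ put
\[
  J_S=\bigwedge_{\text{atoms }e}\exists(\var(e)\setminus S)\ e,
\]
the join of the projections of all atoms to $S$. By the AGM bound it has at
most $N^{\rho(S)}$ rows.

\begin{defi}
  A plan is \textbf{existential} if it has no division steps and its selections
  apply negation only to equalities and to input tables.
\end{defi}

This includes every select-project-join-union plan, and so every plan obtained
from a conjunctive query by Frobenius and Beck-Chevalley rewriting. For such
plans the next result is due to Chen and Schneider \cite{CS24}. We include a
proof covering our slightly larger class.

\begin{prop}\label{prop:existential}
  A conjunctive query $q$ has an existential plan of cost $O(N^{\fhw(q)})$.
  Every existential plan for $q$ costs $\Omega(N^{\fhw(q)})$.
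\end{prop}
\begin{proof}
  Root an optimal decomposition at a bag containing $X$. Working upward, join
  $J_S$ at each bag $S$ with the projections to $S$ of the tables of its
  children. Finally project to $X$. This computes $q$ within the stated cost.

  Now let $P$ be an existential plan for $q$ and put $B=Q[m]$. A \emph{witness}
  for a row $\bar a$ of a table $T$ on $B$ consists of:
  \begin{itemize}
    \item an instance $F$ and a row $\bar a'$ of $T$ on $F$;
    \item a homomorphism $h\colon F\to B$ taking $\bar a'$ to $\bar a$, which
      restricts to an isomorphism of the subinstances induced on their entries;
    \item a tree decomposition of $F$ with $\bar a'$ in a bag and
      $\rho(phS)\leq\wid(P)$ for every bag $S$.
  \end{itemize}
  Every row has a witness, by induction along $P$. For an input table take the
  subinstance induced on $\bar a$. For a projection reuse a witness of a row
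  projecting to $\bar a$.

  For a selection $\theta$, start with the subinstance induced on $\bar a$, as
  a root bag. For each atom of $\theta$ that names a derived table and is true
  at $\bar a$, glue on a witness along the corresponding subtuple. The second
  condition ensures that each piece is an induced subinstance of the result.
  Tables of $P$ are defined by existential formulas, so the witnessed atoms
  remain true. Equalities and input atoms at $\bar a'$ keep their truth values.
  Hence $\theta(\bar a')$ holds.

  Take a witness for the output row formed by the elements $(x,1)$ with
  $x\in X$. Since $P$ computes $q$, there is a homomorphism $g\colon Q\to F$
  taking the free variables to $\bar a'$. Then $phg$ fixes $X$, so it is an
  automorphism and preserves $\rho$. The preimages of the bags under $g$
  therefore show that $\fhw(q)\leq\wid(P)$. Apply Lemma~\ref{lem:width}.
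\end{proof}

\section{Universal Plans}

\begin{dis}[Undoing a Join]
  Suppose that a plan has stored a composite $U=Z\odot R$ of binary relations,
  but has never stored $R$. It cannot recover $R$. It can, however, form
  \[
    \widetilde R(y,z)=\forall x\,(Z(x,y)\to U(x,z)),
  \]
  which contains $R$ and satisfies $Z\odot\widetilde R=U$. This is the triangle
  identity of the adjoint modality $\Diamond_Z\dashv\Box_{Z^\dagger}$ of
  \cite[\S 8]{Lam26}. So $\widetilde R$ can stand in for $R$, provided that $Z$
  is joined again before the end. The next theorem shows that such
  replacements can be repeated and interleaved at will.
\end{dis}

Let $q$ be a Boolean conjunctive query with set of atoms $E$. For
$Y\subseteq E$ write $\varphi_Y$ for the conjunction of $Y$, and put
$\partial Y=\var(Y)\cap\var(E\setminus Y)$.

\begin{defi}
  A \textbf{zigzag} is a sequence of subsets of $E$, starting at $\emptyset$
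  and ending at $E$, in which consecutive sets are comparable under inclusion.
  The \textbf{interface} of a move between $Y\subseteq Y'$, in either
  direction, is
  \[
    \var(Y')\cap\var(E\setminus Y)=\partial Y\cup\var(Y'\setminus Y).
  \]
\end{defi}

\begin{thm}\label{thm:zigzag}
  Suppose that a Boolean conjunctive query $q$ has a zigzag with
  $\rho(S)\leq w$ for every interface $S$. Then $q$ has a plan of cost
  $O(N^w)$. If every interface is contained in the variables of $w$ atoms, the
  plan needs only binary joins, projections and differences.
\end{thm}
\begin{proof}
  Call a formula $U$ with free variables in $\partial Y$ an \emph{interpolant}
  for $Y$ if
  \[
    \text{(i)}\quad J_{\partial Y}\wedge\varphi_Y\vdash U
    \qquad\text{and}\qquad
    \text{(ii)}\quad U\wedge\varphi_{E\setminus Y}\vdash q.
  \]
  The sentence $J_\emptyset$ is an interpolant for $\emptyset$, and an
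  interpolant for $E$ is equivalent to $q$. So it suffices to carry
  interpolants across moves.

  Let $Y\subseteq Y'$ have interface $S$. Then $S\cap\var(Y)=\partial Y$ and
  $S\cap\var(E\setminus Y')=\partial Y'$. Checking one atom at a time gives
  \begin{equation}\label{eq:guards}
    J_S\vdash J_{\partial Y}\wedge J_{\partial Y'}\wedge\varphi_{Y'\setminus Y},
    \qquad J_{\partial Y'}\wedge\varphi_{Y'}\vdash J_S,
    \qquad J_{\partial Y}\wedge\varphi_{E\setminus Y}\vdash J_S.
  \end{equation}

  \emph{Joining.} Given an interpolant $U$ for $Y$, put
  \[
    U'=\exists(S\setminus\partial Y')\,(J_S\wedge U).
  \]
  By \eqref{eq:guards}, $J_{\partial Y'}\wedge\varphi_{Y'}$ entails $J_S$ and
  $J_{\partial Y}\wedge\varphi_Y$. It therefore entails $U$, and so $U'$. This
  is (i). Next, $J_S\wedge U\wedge\varphi_{E\setminus Y'}$ entails
  $U\wedge\varphi_{E\setminus Y}$, and so $q$. The quantified variables do not
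  occur in $\varphi_{E\setminus Y'}$, so (ii) follows.

  \emph{Unjoining.} Given an interpolant $U'$ for $Y'$, put
  \[
    U=J_{\partial Y}\wedge\forall(S\setminus\partial Y)\,(J_S\to U').
  \]
  By \eqref{eq:guards}, $\varphi_Y\wedge J_S$ entails
  $J_{\partial Y'}\wedge\varphi_{Y'}$, and so $U'$. The quantified variables do
  not occur in $\varphi_Y$, so (i) follows. Next,
  $U\wedge\varphi_{E\setminus Y}$ entails $J_S$ by \eqref{eq:guards}. It
  therefore entails $U'\wedge\varphi_{E\setminus Y'}$, and so $q$. This is
  (ii).

  To evaluate an unjoin, form $J_S\wedge\neg U'$, project it to $\partial Y$,
  and subtract the result from $J_{\partial Y}$. Apart from tables of linear
  size, every table used is a subset or a projection of a subset of some
  $J_{S'}$, with $S'$ inside an interface. This gives the cost bound. If $w$
  atoms contain $S'$, compute $J_{S'}$ by joining their projections one at a
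  time. Joining the remaining projections afterwards only removes rows.
\end{proof}

\begin{rem}
  The entailments above use only the intuitionistic rules for $\wedge$, $\to$,
  $\exists$ and $\forall$. Hence the final interpolant is equivalent to $q$ in
  every first-order fibration, and in particular in the FOML double ologs of
  \cite[\S 14]{Lam26}. A join is a possibility operator for the relation $J_S$,
  and an unjoin is the adjoint necessity operator, restricted to
  $J_{\partial Y}$.
\end{rem}

To bound $\fhw$ from below we use three standard facts about subtrees of a
finite tree.
\begin{itemize}
  \item[(T1)] Subtrees that meet pairwise have a common node. In particular,
    every clique of $\Gamma$ lies in a bag.
  \item[(T2)] Two disjoint subtrees are joined by a unique shortest path, their
    \emph{bridge}. Any subtree meeting both contains the bridge.
  \item[(T3)] In a cyclic sequence of at least four subtrees in which
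    consecutive ones meet, two nonconsecutive ones also meet.
\end{itemize}

\begin{exa}[From Cubic to Quadratic]\label{exa:heptagon}
  Take seven \emph{rim} letters $1,\dots,7$ and three \emph{hub} letters
  $\mathsf a,\mathsf b,\mathsf c$. Each letter stands for two variables. The
  Boolean query has a six-column atom for each of the triples
  \[
    12\mathsf c,\quad 23\mathsf c,\quad 34\mathsf c,\quad
    45\mathsf b,\quad 56\mathsf b,\quad 67\mathsf b,\quad 71\mathsf a,\quad
    7\mathsf{ab},\quad 1\mathsf{ac},\quad 4\mathsf{bc}.
  \]
  It also has a binary atom for each pair of a rim variable and a hub variable.
  All relation symbols are distinct.

  Partition the atoms into groups $E_1,\dots,E_7$ so that the rim letters in
  $E_i$ are among $i$ and $i+1$, modulo $7$. Consider the following zigzag. In
  each row, the two atoms on the right contain the rim letters shown and all
  three hubs.
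  \[
    \begin{array}{|l|c|c|}
      \hline
      \textbf{Move} & \textbf{Rim letters of interface} &
      \textbf{Covering atoms}\\ \hline
      \text{join } E_7\cup E_1 & 7,1,2 & 7\mathsf{ab},\ 12\mathsf c\\
      \text{join } E_2 & 7,2,3 & 7\mathsf{ab},\ 23\mathsf c\\
      \text{join } E_3 & 7,3,4 & 7\mathsf{ab},\ 34\mathsf c\\
      \text{unjoin } E_7 & 7,1,4 & 71\mathsf a,\ 4\mathsf{bc}\\
      \text{join } E_4 & 1,4,5 & 1\mathsf{ac},\ 45\mathsf b\\
      \text{join } E_5 & 1,5,6 & 1\mathsf{ac},\ 56\mathsf b\\
      \text{join } E_6\cup E_7 & 1,6,7 & 1\mathsf{ac},\ 67\mathsf b\\ \hline
    \end{array}
  \]
  So a single unjoin gives a plan of cost $O(N^2)$.

  In any tree decomposition, associate to each letter the subtree of nodes
  containing both its variables. Consecutive rim letters meet, and hubs meet
  rim letters, by (T1). Among rim letters $i<j$ that meet and have $j-i\geq2$,
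  choose a pair with $j-i$ least. Such a pair exists since $1$ meets $7$. By
  (T3), $j=i+2$. By (T1), some bag then contains one of the triples
  \[
    13\mathsf b,\quad 24\mathsf a,\quad 35\mathsf a,\quad
    46\mathsf a,\quad 57\mathsf c.
  \]
  No atom contains more than two of the six variables of such a triple. Giving
  each of them weight $1/2$ in \eqref{eq:dual} shows that $\fhw\geq3$. Every
  existential plan therefore costs $\Omega(N^3)$.
\end{exa}

\part{The Cube-Root Law}

This part determines the largest possible gap. We first bound it for all
programs, and then construct zigzags that approach the bound.

\section{Parity \& Havens}

Fix a conjunctive query $q$, not necessarily Boolean. For $w\geq1$ let
$\mathcal S_w$ be the family of sets $S\subseteq V$ with $\rho(S)\leq w$. It is
closed under taking subsets.

\begin{defi}
  A \textbf{haven} of order $w$ chooses a connected component $\beta(S)$ of
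  $\Gamma-S$ for each $S\in\mathcal S_w$, in such a way that
  $\beta(S')\subseteq\beta(S)$ whenever $S\subseteq S'$.
\end{defi}

\begin{con}[Parity Instances]
  Given \emph{charges} $c\colon V\to\mathbb Z/2$, define an instance $K^c$ as
  follows. Its elements are pairs $(v,\lambda)$, of the same sort as $v$, where
  $\lambda$ labels the edges of $\Gamma$ at $v$ by elements of $\mathbb Z/2$
  with sum $c(v)$. A tuple of such pairs is a row of $R$ when its variables
  form a row of $R$ in $Q$ and its labelings agree wherever two of them are
  defined.

  Put $B^c=K^c[m]$. The \emph{color} of an element of $B^c$ is its underlying
  variable. Write $B^0$ when all charges vanish, and $B^u$ when $u$ is the only
  charged variable.
\end{con}

If $u\notin S$, then $B^0$ and $B^u$ have the same elements and rows with
colors in $S$. Suppose that $u$ and $u'$ lie in one component of $\Gamma-S$.
Add $1$ to the labels along a path between them in that component. This gives a
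color-preserving isomorphism
\begin{equation}\label{eq:flip}
  B^u\cong B^{u'}\quad\text{fixing every element with color in }S.
\end{equation}

\begin{lem}\label{lem:nohaven}
  If a program of width $w$ computes $q$, then $X\in\mathcal S_w$ and there is
  no haven of order $w$.
\end{lem}
\begin{proof}
  The map $K^c\to Q$ is a homomorphism. So, by the definition of width, every
  row in a run on any $B^c$ has its set of colors in $\mathcal S_w$. The zero
  labelings with duplication index $1$ define a homomorphism $Q\to B^0$. Let
  $\bar a_0$ be the image of the free variables. It is an output row, so
  $X\in\mathcal S_w$.

  Suppose that $\beta$ is a haven. Call a table $T$ \emph{blind} if
  \[
    \bar a\in T(B^0)\quad\text{if and only if}\quad\bar a\in T(B^u)
  \]
  whenever $\bar a$ has color set $S\in\mathcal S_w$ and $u\in\beta(S)$. We
  show that the runs on $B^0$ and on all $B^u$ with $u\in\beta(\emptyset)$
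  execute the same instructions and produce only blind tables. Input tables and
  empty tables are blind. Selections preserve blindness, because passing to a
  subtuple can only enlarge $\beta(S)$. Branches on blind nullary tables agree.

  For the other steps we prove a counting statement. Let $M$ be blind, with the
  color sets of all its rows in $\mathcal S_w$. For $\bar a$, $S$ and $u$ as
  above, we claim that
  \begin{equation}\label{eq:count}
    \#\{\bar b\mid(\bar a,\bar b)\in M(B^0)\}
    =\#\{\bar b\mid(\bar a,\bar b)\in M(B^u)\}.
  \end{equation}
  Count separately for each list of colors of $\bar b$, and let $S'$ be $S$
  together with these colors. If $S'\notin\mathcal S_w$, both counts are zero.
  Otherwise choose $u'\in\beta(S')\subseteq\beta(S)$. The counts in $B^0$ and
  $B^{u'}$ agree by blindness. The counts in $B^{u'}$ and $B^u$ agree by
  \eqref{eq:flip}. This proves the claim.

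  Projections preserve blindness by \eqref{eq:count}. For a division, put
  $M'=M\wedge\bigwedge_lF_l$. This relation is blind and is contained in $M$,
  so \eqref{eq:count} applies to it too. The division holds at $\bar a$ exactly
  when
  \[
    \#M(\bar a,-)>0\qquad\text{and}\qquad
    \#M'(\bar a,-)=\prod_l\#F_l(\bar a_l,-).
  \]
  So divisions preserve blindness, and the induction is complete.

  Now take $u\in\beta(X)$. The output is blind, so $\bar a_0\in q(B^u)$. Thus
  there is a homomorphism $Q\to B^u$ whose composite with the color map fixes
  $X$. That composite is an automorphism, as $q$ is a core. Precomposing with
  its inverse gives a homomorphism sending each $v$ to an element of color $v$.
  The labelings so chosen agree on every edge of $\Gamma$. The sum of all their
  labels therefore counts each edge twice and is $0$. But this sum is the total
  charge, which is $1$.
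\end{proof}

The next lemma follows the balanced-separator method of \cite{AGG07,GM14}.
Adding weight in small increments removes the additive constant.

\begin{lem}\label{lem:decompose}
  Suppose that $X\in\mathcal S_w$ and that there is no haven of order $w$. Then
  $\fhw(q)\leq3w$. If moreover $w<2$, then $\fhw(q)\leq w$.
\end{lem}
\begin{proof}
  Let $\gamma$ be a nonnegative weighting of the edges of $Q$. Say that $S$
  \emph{balances} $\gamma$ if, for each component of $\Gamma-S$, the edges
  meeting it carry at most half the total weight. Some $S\in\mathcal S_w$
  balances $\gamma$. Otherwise, since an edge meets at most one component, each
  $S$ would have a unique component carrying more than half the weight. These
  components would form a haven.

  Fix $\delta>0$. For a connected set $C\subseteq V$, let $\nu C$ be its set of
  neighbors outside $C$. We prove the following by induction on $|C|$. If
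  $\rho(\nu C)\leq2w+\delta$, then the graph induced on $C\cup\nu C$ has a tree
  decomposition with $\nu C$ in a bag and $\rho\leq3w+2\delta$ on every bag.

  Choose $v\in C$ and a cover $\gamma$ of $\nu C$ of weight at most
  $2w+\delta$. Repeat the following round.
  \begin{enumerate}
    \item Add $\delta$ to the weight of the edge $\{v\}$, and choose
      $S\in\mathcal S_w$ balancing the resulting $\gamma$. If $S$ meets $C$,
      stop.
    \item Otherwise $C$ lies in a component $D$ of $\Gamma-S$. Keep the weights
      of the edges meeting $D$, discard the others, and add a cover of $S$ of
      weight at most $w$.
  \end{enumerate}
  After a full round the total weight is again at most $(w+\delta)+w$. The new
  weighting still covers $\nu C$, because $\nu C\subseteq S\cup D$. The weight
  of $\{v\}$ has grown by at least $\delta$. So the process must stop.

  When it does, take $\nu C\cup(S\cap C)$ as a root bag. It has a cover of
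  weight at most $3w+2\delta$. Each component $C'$ of $C\setminus S$ is smaller
  than $C$ and has $\nu C'$ in this bag. Let $D$ be the component of $\Gamma-S$
  containing $C'$. Then $\nu C'\subseteq S\cup(\nu C\cap D)$, so
  $\rho(\nu C')\leq w+(w+\delta)$. Attach the decompositions given by induction
  for the sets $C'$. This completes the induction.

  Apply the result to the components of $\Gamma-X$, and attach their
  decompositions to a bag $X$. Since $\delta$ was arbitrary,
  $\fhw(q)\leq3w$.

  Finally let $w<2$. Two nonadjacent variables have $\rho=2$, so every member
  of $\mathcal S_w$ is a clique. Suppose that $K$ is a clique outside
  $\mathcal S_w$, or a chordless cycle of length at least four. Then
  $K\setminus S$ is nonempty and connected for every $S\in\mathcal S_w$, and
  the components containing these sets form a haven. So there is no such $K$.
  Hence $\Gamma$ is chordal and all its cliques lie in $\mathcal S_w$. A chordal
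  graph has a tree decomposition into its maximal cliques, and one of these
  contains the clique $X$.
\end{proof}

\begin{thm}\label{thm:lower}
  Every program computing a conjunctive query $q$ costs
  \[
    \Omega\big(N^{\fhw(q)/3}\big)\qquad\text{and}\qquad
    \Omega\big(N^{\min(\fhw(q),\,2)}\big).
  \]
  In particular $\fhw(q)/3\leq e(q)\leq\fhw(q)$, and $e(q)=\fhw(q)$ whenever
  $e(q)<2$.
\end{thm}
\begin{proof}
  By Lemmas~\ref{lem:nohaven} and~\ref{lem:decompose}, the width $w$ of the
  program satisfies $w\geq\fhw(q)/3$, and either $w\geq2$ or $w\geq\fhw(q)$.
  Apply Lemma~\ref{lem:width}. The upper bound on $e(q)$ is
  Proposition~\ref{prop:existential}.
\end{proof}

\begin{cor}\label{cor:classes}
  For a class of conjunctive queries, the following are equivalent:
  \begin{enumerate}
    \item for some $c$, every query in the class has a program of cost
      $O(N^c)$;
    \item for some $c$, every query in the class has an existential plan of
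      cost $O(N^c)$;
    \item $\fhw$ is bounded on the class.
  \end{enumerate}
\end{cor}
\begin{proof}
  Combine Theorem~\ref{thm:lower} with Proposition~\ref{prop:existential}.
\end{proof}

\begin{rem}\label{rem:counting}
  This separates relational programs from algorithms that split a table
  according to degrees. The four-cycle query with distinct relation symbols has
  $\fhw=2$, so every program for it costs $\Omega(N^2)$. Yet it can be decided
  in time $O(N^{3/2})$ by the method of \cite{AYZ97}. More strongly, there are
  classes of hypergraphs of bounded submodular width and unbounded fractional
  hypertree width \cite{Mar13}. Their Boolean queries, with distinct relation
  symbols, can all be decided in polynomial time with one exponent
  \cite{Mar13,ANS17}. By Corollary~\ref{cor:classes}, no one exponent suffices
  for relational programs.
\end{rem}

\section{Barriers \& Sharpness}

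We now construct queries for which $\fhw(q)/e(q)$ tends to $3$. Each is built
along a line of stages, and holding one stage costs $k$. A \emph{barrier} is a
family of links between early and late stages. A zigzag passes it cheaply by
joining each link, unjoining it and joining it again. A tree decomposition is
forced instead to close part of the line into a ring. A second level of
barriers inside that ring then forces three separate stages into one bag.

Fix $k\geq1$ and put $h=3k$. By Ramsey's theorem, choose $n$ so that every
two-coloring of the triples from an $n$-element set has a homogeneous subset of
size $2h+4$.

\begin{con}[The Query $q_k$]
  We first define a hypergraph whose vertices are called \emph{letters} and
  whose edges are \emph{heavy} or \emph{light}.

  The \emph{stages} are $0,\dots,T$, where $T=(n-1)(3n+1)$. Each stage $u$ has
  a heavy edge $G_u$. For $0\leq u<T$ there is a set $C_u$ of $h$ letters,
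  called a \emph{clock}. Its letters lie in $G_u$ and $G_{u+1}$ and in no other
  edge.

  A \emph{barrier} has a span of stages $[\alpha,\omega]$, in which $n$ stages
  are \emph{marked}. It has its own light edges $L_u$ and $R_u$ for each stage
  $u$ in its span. For each triple $z=(a,b,c)$ of marks with $a<b<c$, it has
  two new letters $l_z$ and $r_z$ and a light edge $\{l_z,r_z\}$, called a
  \emph{link}. The other edges containing these letters are given by
  \[
    \begin{array}{ll}
      l_z\in G_u\ \text{ for }\alpha\leq u\leq a, \qquad&
      l_z\in L_u\ \text{ for }b\leq u\leq c,\\[2pt]
      r_z\in R_u\ \text{ for }a\leq u\leq b, &
      r_z\in G_u\ \text{ for }c\leq u\leq\omega.
    \end{array}
  \]
  This description is symmetric under reversing the order of the stages.

  There is one \emph{outer} barrier. Its span is $[0,T]$ and its marks are the
  multiples of $3n+1$. Divide the $3n$ stages between each two consecutive
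  outer marks into three \emph{blocks} of $n$ consecutive stages. Each block is
  the span of an \emph{inner} barrier, with all its stages marked. Empty edges
  are discarded.

  The Boolean query $q_k$ has a variable $(v,i)$ for each letter $v$ and each
  $i\in[k]$. Its atoms have distinct relation symbols and are of three kinds:
  \begin{enumerate}
    \item a \emph{heavy atom} on $G_u\times\{i\}$, for each stage $u$ and each
      $i\in[k]$;
    \item a \emph{light atom} on $e\times[k]$, for each light edge $e$;
    \item a \emph{binary atom} for each stage $u$ and each pair of variables in
      $G_u\times[k]$.
  \end{enumerate}
\end{con}

Thus $k$ atoms cover the variables over a heavy edge, and one atom covers those
over a light edge. In both cases these variables form a clique of $\Gamma$.

\begin{prop}\label{prop:cheap}
  The query $q_k$ has a zigzag in which every interface is contained in the
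  variables of $k+4$ atoms.
\end{prop}
\begin{proof}
  Run through the stages in order, with the following schedule.
  \begin{itemize}
    \item The heavy and binary atoms of stage $u$ are joined at stage $u$.
    \item For a barrier with span $[\alpha,\omega]$, all the $L_u$ are joined
      at stage $\alpha$ and all the $R_u$ are joined at stage $\omega$.
    \item The link of $(a,b,c)$ is joined at stage $a$, unjoined at stage $b$,
      and joined again at stage $c$.
  \end{itemize}
  Let $Y_u$ be the set of atoms that are joined after stage $u$, with
  $Y_{-1}=\emptyset$. Stage $u$ consists of the two moves
  $Y_{u-1}\subseteq Y_{u-1}\cup Y_u\supseteq Y_u$.

  Let $S_u$ be the union of $G_u$ with the edges $L_u$ and $R_u$ of the
  barriers whose span contains $u$. There are at most two such barriers, so
  $k+4$ atoms contain $S_u\times[k]$. We show that this set contains both
  interfaces of stage $u$.

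  First, every atom moved at stage $u$ has its letters in $S_u$. This is clear
  for heavy and binary atoms. Within a barrier, all letters $l_z$ lie in
  $G_\alpha$ and all letters $r_z$ lie in $G_\omega$. The link of $(a,b,c)$
  lies in each of $G_a\cup R_a$, $L_b\cup R_b$ and $L_c\cup G_c$.

  Second, every variable of $\partial Y_u$ has its letter in
  $S_u\cap S_{u+1}$. The letters of a clock $C_t$ can occur only when $u=t$.
  Let $z=(a,b,c)$. The atoms at $l_z$ are all unjoined if $u<\alpha$, and all
  joined if $a\leq u<b$ or $u\geq c$. In the remaining cases $l_z$ lies in
  $G_u\cap G_{u+1}$ or in $L_u\cap L_{u+1}$. The atoms at $r_z$ are all
  unjoined if $u<a$ or $b\leq u<c$, and all joined if $u\geq\omega$. In the
  remaining cases $r_z$ lies in $R_u\cap R_{u+1}$ or in $G_u\cap G_{u+1}$.

  Each interface of stage $u$ consists of variables of moved atoms together
  with $\partial Y_{u-1}$ or $\partial Y_u$. The result follows.
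\end{proof}

Now fix any tree decomposition for $q_k$. For a set $Z$ of letters lying in a
heavy edge, let $\tau(Z)$ be the set of nodes whose bags contain $Z\times[k]$.
It is a nonempty subtree by (T1). Two such sets \emph{touch} if their subtrees
meet. Sets in a common heavy edge touch, and so do the two letters of a link.
In particular consecutive clocks touch, so the subtrees of any run of
consecutive clocks have a subtree as their union.

A \emph{bundle} is a set of $h$ letters that lies in a heavy edge and has at
most one letter in any light edge. Its \emph{support} is the set of stages $u$
such that $G_u$ meets it. For example, the clock $C_u$ is a bundle with support
$\{u,u+1\}$.

\begin{lem}\label{lem:three}
  If three bundles touch pairwise and have pairwise disjoint supports, then
  some bag has $\rho\geq3k$.
\end{lem}
\begin{proof}
  By (T1), one bag contains all $3hk$ variables over the three bundles. Give
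  each of them weight $1/h$. A heavy atom meets at most one of the bundles, so
  it receives weight at most $1$. A light atom receives at most $3k/h=1$, and a
  binary atom at most $2/h$. Apply \eqref{eq:dual}.
\end{proof}

A \emph{section} of a barrier is the run of clocks $C_g,\dots,C_{g'-1}$ between
two consecutive marks $g<g'$.

\begin{lem}[Bypass]\label{lem:bypass}
  For every barrier, with span $[\alpha,\omega]$, there are indices
  $\alpha\leq s<t<\omega$ such that a whole section lies strictly between $C_s$
  and $C_t$, and one of the following holds:
  \begin{enumerate}
    \item $C_s$ touches $C_t$;
    \item some bundle $Z$ touches both $C_s$ and $C_t$, and its support is
      contained in $[\alpha,\omega]\setminus[s,t+1]$.
  \end{enumerate}
\end{lem}
\begin{proof}
  Assume that the first alternative never holds. For $z=(a,b,c)$, consecutive
  members of the cyclic sequence
  \[
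    \tau(l_z),\qquad\bigcup_{a\leq u<b}\tau(C_u),\qquad
    \bigcup_{b\leq u<c}\tau(C_u),\qquad\tau(r_z)
  \]
  meet. By (T3), either $l_z$ touches some $C_u$ with $b\leq u<c$, or $r_z$
  touches some $C_u$ with $a\leq u<b$. Color $z$ by a statement that holds for
  it, and take a homogeneous set of $2h+4$ marks. By symmetry we may assume
  that the first statement holds throughout. List these marks as
  \[
    a<a'<a''<a'''<b_1<c_1<b_2<c_2<\dots<b_h<c_h.
  \]
  Let $Z$ consist of the letters $l_{(a,b_j,c_j)}$ for $j\in[h]$. The intervals
  $[b_j,c_j]$ are disjoint, so $Z$ is a bundle. Its support is $[\alpha,a]$.
  Each of its letters touches $C_a$ and touches some $C_u$ with
  $b_1\leq u<\omega$.

  There are at least four sections between $a$ and $b_1$. Let $\sigma$ be the
  second or the fourth. Among the clocks $C_a,\dots,C_{\omega-1}$, take the
  union of the subtrees of those before $\sigma$, and the union for those after
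  $\sigma$. These two subtrees are disjoint by our assumption. The subtree of
  each letter of $Z$ meets both, so $\tau(Z)$ contains their bridge. The union
  of the subtrees of the clocks in $\sigma$ also meets both, and so contains
  the bridge. Hence $Z$ touches a clock of $\sigma$.

  Choose such clocks $C_s$ in the second section and $C_t$ in the fourth. The
  third section lies between them. Since $s>a$, the support of $Z$ misses
  $[s,t+1]$.
\end{proof}

\begin{prop}\label{prop:wide}
  $\fhw(q_k)\geq3k$.
\end{prop}
\begin{proof}
  Apply Lemma~\ref{lem:bypass} to the outer barrier. The clocks
  $C_s,\dots,C_t$, followed by $Z$ in the second alternative, form a
  \emph{ring}: a cyclic sequence of bundles in which consecutive members touch.
  Nonconsecutive members have disjoint supports. The ring runs through a whole
  outer section, and so through its three blocks. By the \emph{clocks of} a
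  block $[\alpha,\omega]$ we mean $C_{\alpha-1},\dots,C_\omega$. These are the
  only members of the ring whose supports meet that block. There are two cases.

  \emph{Case 1: each of the three blocks has two nonconsecutive clocks that
  touch.} View the ring as a convex polygon. The three touching pairs are
  noncrossing diagonals, and they cut off three regions with disjoint
  interiors. By repeated use of (T3), extend them to a triangulation in which
  the ends of every diagonal touch. The dual tree of this triangulation has a
  leaf in each of the three regions. It therefore has a node of degree three,
  that is, a triangle whose sides are all diagonals. The vertices of this
  triangle touch pairwise and are pairwise nonconsecutive on the ring. Apply
  Lemma~\ref{lem:three}.

  \emph{Case 2: in one of the blocks, no two nonconsecutive clocks touch.}
  Apply Lemma~\ref{lem:bypass} to the inner barrier of this block. The first
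  alternative is excluded. So we obtain clocks $C_{s'}$ and $C_{t'}$ that do
  not touch, and a bundle $Z'$ touching both. The support of $Z'$ lies in the
  block and misses $[s',t'+1]$.

  Choose a node on the bridge between $\tau(C_{s'})$ and $\tau(C_{t'})$. It
  lies in $\tau(Z')$ by (T2). Removing $C_{s'}$ and $C_{t'}$ from the ring
  leaves two nonempty arcs. The union of the subtrees along either arc also
  contains the bridge, by (T2). So our node lies in $\tau(C_u)$ for some $u$
  with $s'<u<t'$, and in $\tau(W)$ for some member $W$ of the other arc.

  The bundle $W$ touches $C_u$ and is not next to it on the ring. By the
  hypothesis of this case, $W$ is not a clock of the block, so its support
  misses the block. The supports of $Z'$ and $C_u$ lie in the block and are
  disjoint. Apply Lemma~\ref{lem:three} to $Z'$, $C_u$ and $W$.
\end{proof}

\begin{thm}[Cube-Root Law]\label{thm:tight}
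  For every $k\geq1$, the Boolean conjunctive query $q_k$ has a plan of cost
  $O(N^{k+4})$ made of binary joins, projections and differences. Every
  existential plan for $q_k$ costs $\Omega(N^{3k})$. Consequently the supremum
  of $\fhw(q)/e(q)$ over conjunctive queries is exactly $3$.
\end{thm}
\begin{proof}
  The plan comes from Proposition~\ref{prop:cheap} and
  Theorem~\ref{thm:zigzag}. The query is a core, so the lower bound comes from
  Propositions~\ref{prop:wide} and~\ref{prop:existential}. Thus the ratio for
  $q_k$ is at least $3k/(k+4)$. By Theorem~\ref{thm:lower}, the ratio never
  exceeds $3$.
\end{proof}

\section{Conclusion \& Prospectus: The Role of Counting}

The results locate the optimization rules of \cite{Lam26} among all relational
methods. Pushing existential quantifiers inward along a best decomposition of
the core, with the redundant conjuncts $J_S$ inserted, is optimal among
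existential plans. It is optimal among all programs when $\fhw\leq2$, and it is
always within a factor of three in the exponent. An optimizer that never
introduces a right adjoint can lose nearly all of that factor.

We have not determined $e(q)$ for every individual conjunctive query.
Theorem~\ref{thm:optimal} shows that it is attained, but gives no algorithm for
finding it, and we do not know whether it is computable. The queries $q_k$ are
also large, and their arities grow with $k$. The largest gap for schemas with
only binary relations remains open.

Finally, Lambert proposes dropping the assumption that a double olog is locally
posetal \cite[\S 15]{Lam26}. Instances could then take values in spans, whose
rows carry multiplicities. Remark~\ref{rem:counting} gives a quantitative
reason to pursue this. The fastest known algorithms compare the sizes of fibers
with thresholds that grow with the data, and no program built from the
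first-order operations considered here matches their exponents. It would be
useful to identify structure on a span-valued schema that makes those
comparisons available as rewrite rules.

\end{document}
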